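# Markov Chain Score Ascent Follows the Rényi Path: How the Stepsize Selects the Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chain score ascent (MCSA) fits a variational approximation using gradients from Markov chains that draw their proposals from the approximation itself. It is designed to minimize the inclusive Kullback-Leibler (KL) divergence. However, existing guarantees are uninformative until the chains mix, which can take time exponential in the dimension. This paper determines what MCSA computes before then. For well-conditioned log-concave posteriors and a misspecified mean-field Gaussian family, we prove that projected MCSA with a small stepsize $\gamma$ approximately minimizes a *Rényi* divergence, whose order solves an explicit equation with right-hand side $\log(1/\gamma)$. The same law governs Markovian score climbing, joint stochastic approximation, and parallel MCSA. With stepsizes proportional to $1/t$, the iterates stay near the *exclusive* KL minimizer at subexponential budgets. They then traverse the path of Rényi minimizers and reach the inclusive KL minimizer after about $\exp(\mathrm{KL}^*)$ iterations, where $\mathrm{KL}^*$ is the optimal value of the objective. This exponent is sharp for Gaussian posteriors.

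## 1 Introduction

Variational inference (VI) approximates a posterior $\pi$ on $\mathbb R^d$ by a member $q_\lambda$ of a tractable family. The usual objective is the exclusive divergence $\mathrm{KL}(q_\lambda\|\pi)$, which tends to underestimate uncertainty. The inclusive divergence $\mathrm{KL}(\pi\|q_\lambda)$ is an attractive alternative, since its minimizer over mean-field Gaussians has exactly the right marginal means and variances. Its gradient, however, is an expectation under $\pi$.

Naesseth et al. (2020) and Ou and Song (2020) estimate this gradient with a Markov chain that proposes from $q_\lambda$. Their methods are called Markovian score climbing (MSC) and joint stochastic approximation (JSA). Kim et al. (2022) unified them as MCSA, gave the first non-asymptotic analysis, and introduced parallel MCSA (pMCSA). They argued that slow mixing is a price worth paying for low gradient variance, partly because mixing improves as $q_\lambda$ is learned.

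This leaves a basic question open. In high dimension, even the best member of the family typically has $\mathrm{KL}^*=\min_\lambda \mathrm{KL}(\pi\|q_\lambda)$ of order $d$. The chains then mix exponentially slowly at *every* parameter value, so a run of practical length ends long before bounds based on mixing apply. What does MCSA converge to in this regime, and when does it begin to minimize the inclusive KL?

We answer both questions for well-conditioned log-concave posteriors. The answer comes from a feedback effect. While a chain is stuck at a state, score ascent pulls $q_\lambda$ toward that state. This lowers the state's importance weight and soon releases the chain. The chain therefore behaves as if it selected the best of about $1/\gamma$ proposals, and such a selection resembles a draw from a geometric mixture of $q_\lambda$ and $\pi$.

**Contribution Summary**

- ❶ We prove that MSC, JSA, and pMCSA converge, from any initial point in the constraint set, to a neighborhood of a Rényi minimizer whose order is determined by the stepsize (**Theorem 1**). We assume neither bounded importance weights nor bounded scores.
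- ❷ We deduce that MCSA approximately minimizes the exclusive KL whenever $\log d\ll\log(1/\gamma)\ll d$, even if it runs for exponentially many iterations (**Corollary 1**).
- ❸ We show that $d^2\exp(\mathrm{KL}^*)$ iterations suffice to approximate the inclusive KL minimizer, and that this exponent is sharp for Gaussian posteriors (**Corollary 2**).

## 2 Background

### 2.1 Markov Chain Score Ascent

We use the mean-field Gaussian family $q_\lambda=\mathcal N(m,\operatorname{diag}(e^{\rho}))$ with $\lambda=(m,\rho)$. The importance weight is $w_\lambda=\pi/q_\lambda$. The score $S^\lambda(z)=\nabla_\lambda\log q_\lambda(z)$ has components

$$S^\lambda_{m,i}(z)=e^{-\rho_i}(z_i-m_i),\qquad S^\lambda_{\rho,i}(z)=\tfrac12\big(e^{-\rho_i}(z_i-m_i)^2-1\big).$$

**Kernels.** From a state $x$, the independent Metropolis-Hastings (IMH) kernel draws $x'\sim q_\lambda$ and accepts it with probability $\min\{1,w_\lambda(x')/w_\lambda(x)\}$. The conditional importance sampling (CIS) kernel draws $N$ proposals from $q_\lambda$ and chooses among them and $x$ with probabilities proportional to $w_\lambda$.

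**Algorithms.** Iteration $t$ uses the proposal $q_{\lambda_{t-1}}$. MSC makes one CIS transition. JSA makes $N$ successive IMH transitions of one chain. pMCSA makes one IMH transition in each of $N$ chains. Let $g_t$ be the average of $S^{\lambda_{t-1}}$ over the states produced. The update is

$$m_t=\operatorname{Proj}(m_{t-1}+\gamma_t\,g_{t,m}),\qquad \rho_t=\operatorname{Proj}(\rho_{t-1}+\omega\gamma_t\,g_{t,\rho}).\tag{1}$$

Here the projections are Euclidean, onto a product set $\Lambda$ specified below. The factor $\omega$ amounts to a linear rescaling of the log-variance parameter. The chains start from independent draws from $q_{\lambda_0}$.

### 2.2 Rényi Divergences

For $\alpha\in[0,1]$, define

$$\psi_\lambda(\alpha)=\log\int\pi^\alpha q_\lambda^{1-\alpha},\qquad \nu_{\alpha,\lambda}=e^{-\psi_\lambda(\alpha)}\,\pi^\alpha q_\lambda^{1-\alpha}.\tag{2}$$

The Rényi divergence of order $\alpha\in(0,1)$ is $d_\alpha(\pi\|q_\lambda)=\psi_\lambda(\alpha)/(\alpha-1)$, and $d_1$ is the inclusive KL. As $\alpha\to0$, $d_\alpha/\alpha$ tends to the exclusive KL. We write $\lambda^*_\alpha$ for the minimizer of $d_\alpha$ and $\lambda^*_0$ for the minimizer of the exclusive KL.

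## 3 What Markov Chain Score Ascent Minimizes

### 3.1 Technical Assumptions

We fix $\kappa>1$, $K\ge1$, and the budget $N$. Throughout, $c$ and $C$ are positive constants that depend only on $(\kappa,K,N)$.

**Assumption 1** (Log-concave posterior). $\pi\propto e^{-V}$, where $V$ is smooth, $I\preceq\nabla^2V\preceq\kappa I$, and the minimizer of $V$ has norm at most $\sqrt d$.

The constraint set is

$$\Lambda=\{|m|\le R\sqrt d\}\times[-\log\kappa,0]^d,\qquad R=2(\kappa+1)^2 .$$

It contains every $\lambda^*_\alpha$.

**Assumption 2** (Misspecification). $\mathrm{KL}^*\ge d/K$.

**Assumption 3** (Stepsizes). For the constant $c_0$ of Theorem 1,

$$0\le\frac1{\gamma_{t+1}}-\frac1{\gamma_t}\le\frac1{d^2},\qquad \gamma_T\ge e^{-Kd},\qquad d^2\le\sum_{t\le T}\gamma_t\le e^{c_0d}.$$

This allows constant stepsizes as well as the schedule $\gamma_t=d^2/(t+t_0)$.

### 3.2 The Rényi Path

The following preliminary result associates a Rényi order with each number $s>0$.

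**Proposition 1.** *Under Assumptions 1 and 2, the minimizer $\lambda_\alpha^*$ is unique and lies in $\Lambda$ for every $\alpha\in(0,1]$. For $0<s<\mathrm{KL}^*$, exactly one order $\alpha=\alpha_s\in(0,1)$ solves*

$$\mathrm{KL}\big(\nu_{\alpha,\lambda_\alpha^*}\,\big\|\,q_{\lambda_\alpha^*}\big)=s.\tag{3}$$

*The order $\alpha_s$ increases with $s$, and $\lambda^*_{\alpha_s}$ is the unique minimizer over $\Lambda$ of*

$$H_s(\lambda)=\min\{\mathrm{KL}(\mu\|\pi):\ \mathrm{KL}(\mu\|q_\lambda)\le s\}.$$

*Proof.* See Appendix A.2.

For $s\ge\mathrm{KL}^*$ we set $\alpha_s=1$. The function $H_s$ is the error exponent of binary hypothesis testing (Hoeffding, 1965; Blahut, 1974). Informally, it measures how close one can get to $\pi$ by selecting one of $e^s$ draws from $q_\lambda$.

### 3.3 Main Result

**Theorem 1.** *There is $c_0=c_0(\kappa,K,N)>0$ with the following property. For every $\delta>0$, there are $\omega_0,C_0>0$, depending only on $(\delta,\kappa,K,N)$, such that if Assumptions 1–3 hold and*

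$$d\ge C_0,\qquad \gamma_1\le d^{-C_0},\qquad 1/d\le\omega\le\omega_0,$$

*then each of MSC, JSA, and pMCSA, started at any $\lambda_0\in\Lambda$, satisfies*

$$\mathbb P\Big(\frac1d\,\big|\lambda_T-\lambda^*_{\alpha_s}\big|^2\le\delta\Big)\ge1-\frac1d,\qquad\text{where } s=\log\frac1{\gamma_T}.$$

*Proof.* See Appendices A.3–A.5.

**Discussion.** The final stepsize determines which divergence is minimized. For a constant stepsize, the predicted output is the same for every $T$ between $d^2/\gamma$ and $e^{c_0d}/\gamma$, so running longer within this range does not remove the bias. The prediction is also independent of the initialization, of $N$, and of the choice among the three algorithms.

**Proof outline.** The parameter cannot be treated as frozen while the chain mixes, because in general the chain does not mix. The proof replaces mixing with three steps.

1. Counting how often a chain crosses each level of the importance weight shows that it mostly holds states typical of $\nu_{\alpha,\lambda}$. Here $\alpha\le1$ is the largest order with $\mathrm{KL}(\nu_{\alpha,\lambda}\|q_\lambda)\le s$.
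2. Each such state lowers its own weight quickly enough to be released before $\lambda$ has moved appreciably.
3. The resulting drift is $-\nabla_\lambda d_\alpha$ with a parameter-dependent order $\alpha$. We show that it leads to the minimizer of $H_s$.

## 4 From the Exclusive to the Inclusive KL

### 4.1 Stepsizes That Are Not Exponentially Small

**Corollary 1.** *In the setting of Theorem 1, with probability at least $1-1/d$,*

$$\frac1d|\lambda_T-\lambda^*_0|^2\le2\delta+C\sqrt{\frac{\log(1/\gamma_T)}{d}} .$$

*Proof.* See Appendix A.6.

**Discussion.** With inverse-polynomial stepsizes, MCSA settles down in polynomially many iterations, but it settles at the solution of ordinary exclusive KL inference.

### 4.2 The Cost of the Inclusive KL

**Corollary 2.** *In the setting of Theorem 1, let $\gamma_t=d^2/(t+t_0)$ with $t_0=d^{C_0+2}$, and let $2t_0\le T\le e^{Kd}$. With probability at least $1-1/d$, the following hold.*

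1. *If $T\ge d^2e^{\mathrm{KL}^*}$, then $|\lambda_T-\lambda_1^*|^2\le\delta d$.*
2. *If $\pi$ is Gaussian, then $\displaystyle\frac{|\lambda_T-\lambda_1^*|}{\sqrt d}\ge c\,\frac{\mathrm{KL}^*-\log T}{d}-\sqrt\delta$.*

*Proof.* See Appendix A.6.

**Discussion.** The ratio $\mathrm{KL}^*/d$ is bounded in terms of $\kappa$ and $K$ may be enlarged, so the range of $T$ covers the threshold. The cost depends on the *optimal* divergence. It does not depend on the initial divergence or on the largest importance weight. In this sense, adaptation succeeds as Kim et al. (2022) anticipated. For Gaussian posteriors, it cannot reduce the exponent below $\mathrm{KL}^*$.

**Example.** Let $\pi$ consist of $d/2$ independent copies of a Gaussian pair with equal variances and correlation $\varrho\in(0,1)$. Then (3) has a closed-form solution (Appendix A.6). At the point $\lambda^*_{\alpha_s}$ selected by the stepsize $\gamma$,

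$$\frac{\text{fitted variance}}{\text{true marginal variance}}=\frac{1-\varrho^2}{1-\varrho\,\min\big\{\varrho,\sqrt{1-\gamma^{4/d}}\big\}}.\tag{4}$$

This ratio starts at the exclusive KL value $1-\varrho^2$ and reaches $1$ only at $\gamma=(1-\varrho^2)^{d/4}$.

## 5 Related Works

**Gradient descent with Markovian noise.** Kim et al. (2022) build on general results such as those of Duchi et al. (2012) and Karimi et al. (2019). Recent work gives high-probability bounds (Kar et al., 2026), optimal dependence on the mixing time (Sarkar et al., 2026), and concentration bounds for adaptive kernels (Li et al., 2026). These analyses rely on mixing. The worst-case mixing time of IMH is of order $\sup_z w_\lambda(z)$ (Mengersen and Tweedie, 1996), which is at least $e^{\mathrm{KL}^*}$ and can be infinite in our setting. Theorem 1 identifies the iterate where such bounds are vacuous.

**Importance sampling in high dimension.** Chatterjee and Diaconis (2018) showed that importance sampling with a fixed proposal needs about $e^{\mathrm{KL}(\pi\|q)}$ samples. Corollary 2 is a counterpart for a proposal that is learned from its own Markov chains. The closest precedents of Corollary 1 concern importance-weighted estimators. Geffner and Domke (2021) observed empirically that these are biased toward the exclusive KL minimizer. Daudel et al. (2023) proved weight collapse for importance-weighted bounds under approximately log-normal weights. The idea that the best of $e^s$ draws looks like an exponential tilt is classical and underlies the random energy model (Derrida, 1981). The release of a chain by its own adaptation is reminiscent of Wang and Landau (2001).

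**Rényi variational inference.** Li and Turner (2016) and Guilmeau et al. (2022) minimize Rényi divergences deliberately. Margossian et al. (2025) order the resulting variances for Gaussian targets. Andrade (2026) adapts the order to control the effective sample size, and uses the scaled divergence and gradient formula that appear in Appendix A.1. Our result shows that MCSA makes a similar choice of order implicitly. The convexity argument behind Proposition 1 is that of Cordero-Erausquin et al. (2004).

## 6 Discussions

We have described the output of MCSA from polynomial to exponential budgets. It follows the Rényi minimizers from the exclusive to the inclusive KL, and its position is given by (3).

**Limitations.** The analysis covers log-concave posteriors, mean-field Gaussians, a fixed budget $N$, and the projected update (1). It requires polynomially small stepsizes and a small, though dimension-free, ratio $\omega$. It therefore does not cover the experiments of Kim et al. (2022) with ADAM and stepsize $0.01$, where the three algorithms perform differently. It also does not cover Rao-Blackwellized MSC. The error is averaged over coordinates, and the constants are not explicit.

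**Other kernels.** The exponential cost is a property of these algorithms. Local samplers can estimate the moments of log-concave posteriors in polynomial time. Our results therefore suggest adding local moves when the inclusive KL minimizer is the actual goal.

## Appendix A: Proofs

We write $\beta=1-\alpha$, $D=\operatorname{diag}(e^{-\rho})$, and $\ell_\lambda=\log w_\lambda$. The *box* is $[-\log\kappa,0]^d$. For two parameters $\lambda,\lambda'$, put $\Delta m=m'-m$ and $\Delta\rho=\rho'-\rho$. The constants $c,C$ may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

### A.1 The Tilted Distributions

The potential $U$ of $\nu=\nu_{\alpha,\lambda}$ satisfies $\alpha I+\beta D\preceq\nabla^2U\preceq\alpha\kappa I+\beta D$. The Cramér-Rao and Brascamp-Lieb inequalities give

$$(\alpha\kappa I+\beta D)^{-1}\preceq\operatorname{Cov}\nu\preceq(\alpha I+\beta D)^{-1}.\tag{5}$$

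For $\lambda\in\Lambda$, we have $I\preceq\nabla^2U\preceq\kappa I$ and $|\nabla U(0)|\le C\sqrt d$. We use the following standard consequences (Bakry et al., 2014).

- The Poincaré inequality holds: $\operatorname{Var}_\nu f\le\mathbb E_\nu|\nabla f|^2$.
- For every $\mu$, $W_2^2(\mu,\nu)\le2\mathrm{KL}(\mu\|\nu)\le\mathbb E_\mu|\nabla\log(d\mu/d\nu)|^2$.
- Lipschitz functions are sub-Gaussian, so $\mathbb E_\nu e^{t|z|^2}\le e^{Ctd}$ for $0\le t\le1/8$.
- $\mathbb E_\nu e^{f-\mathbb E_\nu f}\le\mathbb E_\nu e^{|\nabla f|^2}$ (Bobkov and Götze, 1999).

Call a locally Lipschitz function $f$ *tame* if $|\nabla f(z)|\le C(\sqrt d+|z|)$. For example, $\ell_\lambda$ is tame. For tame $f$, the last two facts give $\mathbb E_\nu e^{t(f-\mathbb E_\nu f)}\le e^{Ct^2d}$ for $|t|\le c$. Hence, for $\varepsilon\le1$,

$$\operatorname{Var}_\nu f\le Cd,\qquad \nu(|f-\mathbb E_\nu f|>\varepsilon d)\le2e^{-c\varepsilon^2d},\qquad|\mathbb E_\mu f-\mathbb E_{\mu'}f|\le C\sqrt d\,W_2(\mu,\mu').\tag{6}$$

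The third bound follows from Cauchy-Schwarz whenever $\mu$ and $\mu'$ have second moments at most $Cd$. With $\mathcal L\varphi=\operatorname{div}\nabla\varphi-\langle\nabla U,\nabla\varphi\rangle$, we also have Bochner's identity

$$\mathbb E_\nu(\mathcal L\varphi)^2=\mathbb E_\nu\|\nabla^2\varphi\|_F^2+\mathbb E_\nu\langle\nabla\varphi,\nabla^2U\,\nabla\varphi\rangle.\tag{7}$$

By a cutoff argument, it holds for smooth $\varphi$ with bounded Hessian.

**Lemma 1.** *For $\lambda\in\Lambda$ and $\alpha\in[0,1]$, $\psi_\lambda''(\alpha)=\operatorname{Var}_\nu\ell_\lambda\asymp d$.*

*Proof.* The upper bound is (6). Let $F=\mathbb E_\nu|\nabla\ell|^2$. Since $W_2(\nu,q)\le\alpha\sqrt F$ and $W_2(\nu,\pi)\le\beta\sqrt F$,

$$d/K\le\mathrm{KL}(\pi\|q)\le\mathbb E_\pi\ell-\mathbb E_q\ell\le C\sqrt{dF}.$$

So $F\ge cd$. By (7), $F=-\mathbb E_\nu[(\ell-\mathbb E_\nu\ell)\mathcal L\ell]\le C\sqrt{d\operatorname{Var}_\nu\ell}$, which gives the lower bound. ∎

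For $\alpha\in(0,1]$, let $J_\alpha(\lambda)=d_\alpha(\pi\|q_\lambda)/\alpha$. Define

$$b=\mathbb E_\nu S_m^\lambda,\qquad P=\mathbb E_\nu\nabla V,\qquad B_m=b-P,\qquad B_{\rho,i}=\tfrac12\mathbb E_\nu[(z_i-m_i)\,\partial_i\ell_\lambda].$$

Integration by parts gives $\mathbb E_\nu\nabla U=0$ and $\mathbb E_\nu[(z_i-m_i)\partial_iU]=1$. Together with differentiation of (2), this yields

$$\alpha P+\beta b=0,\qquad\mathbb E_\nu S^\lambda=\alpha B,\qquad\nabla J_\alpha=-B.\tag{8}$$

On $\Lambda$ we have

$$|b|+|P|\le C\sqrt d,\qquad\|B_\rho\|_1\le Cd,\qquad B_{\rho,i}\ge-\kappa/2.\tag{9}$$

The last bound follows from (8) and $e^{-\rho_i}\operatorname{Var}_\nu z_i\ge1-\alpha\kappa$.

**Lemma 2.** *Let $\alpha\in(0,1]$.*

1. *For $\rho$ in the box, $J_\alpha(\cdot,\rho)$ is $1$-strongly convex and its minimizer has norm at most $(\kappa+1)\sqrt d$. Moreover, $\langle m,b\rangle\le0$ if $|m|\ge R\sqrt d/2$.*
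2. *The function $\bar J_\alpha(\rho)=\min_mJ_\alpha(m,\rho)$ is strictly convex on $\mathbb R^d$ and $c$-strongly convex on the box.*
3. *$J_\alpha$ has a unique minimizer, which lies in $\Lambda$.*

*Proof.* (1) We have $\nabla_m^2J_\alpha=(D-\beta D\operatorname{Cov}(\nu)D)/\alpha$. By (5), this is positive definite, uniformly in $m$, and it lies between $I$ and $\kappa I$ on the box. At the minimizer $\tilde m$, (8) gives $b=P=0$. So $\nu$ has mean $\tilde m$, and $|\nabla V(\tilde m)|\le\kappa\,\mathbb E_\nu|z-\tilde m|\le\kappa\sqrt d$. Thus $|\tilde m|\le(\kappa+1)\sqrt d$. If $|m|\ge R\sqrt d/2$, then $|m-\tilde m|\ge\kappa|\tilde m|$, and

$$\langle m,\nabla_mJ_\alpha\rangle\ge|m-\tilde m|^2-\kappa|\tilde m||m-\tilde m|\ge0 .$$

(2) Work at a point $(\tilde m,\rho)$, in the coordinates $y=D^{1/2}(z-\tilde m)$. There $\nu$ is centered and $\chi$-strongly log-concave, with $\chi=\beta+\alpha\min_ie^{\rho_i}$. The second derivative of $J_\alpha$ in the direction $(D^{-1/2}u,r)$ is $(Q-\beta\operatorname{Var}_\nu f)/\alpha$, where

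$$f=\sum_i\big(u_iy_i+\tfrac12r_iy_i^2\big),\qquad Q=|u|^2+\tfrac12\sum_ir_i^2\,\mathbb Ey_i^2=|\mathbb E\nabla f|^2+\tfrac12\sum_i\operatorname{Var}\partial_if .$$

We bound $\operatorname{Var}f$ following Cordero-Erausquin et al. (2004). For $\varphi\in C_c^\infty$, (7) and the Poincaré inequality for each $\partial_i\varphi$ give

$$\mathbb E(\mathcal L\varphi)^2\ge\chi|\mathbb E\nabla\varphi|^2+2\chi\sum_i\operatorname{Var}\partial_i\varphi .$$

Split $\mathbb E\langle\nabla f,\nabla\varphi\rangle$ into means and covariances and complete the squares. This gives

$$\operatorname{Var}f-\mathbb E(f-\mathbb Ef+\mathcal L\varphi)^2=2\,\mathbb E\langle\nabla f,\nabla\varphi\rangle-\mathbb E(\mathcal L\varphi)^2\le Q/\chi .$$

The functions $\mathcal L\varphi$ are dense among the mean-zero functions in $L^2(\nu)$ (ibid.), so $\operatorname{Var}f\le Q/\chi$. The second derivative is therefore at least $Q\min_ie^{\rho_i}/\chi$. This is positive for $r\neq0$ and at least $c|r|^2$ on the box. Minimizing over $u$ gives the second derivative of $\bar J_\alpha$ in the direction $r$.

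(3) We have $\partial_i\bar J_\alpha=(1-e^{-\rho_i}\operatorname{Var}_\nu z_i)/(2\alpha)$. By (5), this is nonnegative at $\rho_i=0$ and nonpositive at $\rho_i=-\log\kappa$. So the minimizer over the box is stationary, and is the unique global minimizer. ∎

### A.2 The Rényi Path and the Drift

Fix $s>0$ and put $a=\sqrt{s/d}$. Let

$$k_\lambda(\alpha)=\mathrm{KL}(\nu_{\alpha,\lambda}\|q_\lambda)=\alpha\psi_\lambda'(\alpha)-\psi_\lambda(\alpha),\qquad\alpha(\lambda)=\max\{\alpha\in[0,1]:k_\lambda(\alpha)\le s\}.$$

By Lemma 1, $k_\lambda'(\alpha)=\alpha\psi_\lambda''(\alpha)\asymp\alpha d$. Hence $\alpha(\lambda)\asymp a$ when $s\le Kd$. We write $\nu_\lambda$, $b(\lambda)$, $P(\lambda)$, and $B(\lambda)$ for the objects of Appendix A.1 at the order $\alpha(\lambda)$. At this order, $\beta(k_\lambda-s)=0$. Put

$$H(\lambda)=\mathrm{KL}(\nu_\lambda\|\pi)=k_\lambda(\alpha(\lambda))-\psi'_\lambda(\alpha(\lambda)).$$

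The identity $\alpha\mathrm{KL}(\mu\|\pi)+\beta\mathrm{KL}(\mu\|q_\lambda)=\mathrm{KL}(\mu\|\nu_{\alpha,\lambda})-\psi_\lambda(\alpha)$ has two consequences. Taking $\alpha=\alpha(\lambda)$ gives

$$\mathrm{KL}(\mu\|\nu_\lambda)\le\alpha(\lambda)\big(\mathrm{KL}(\mu\|\pi)-H(\lambda)\big)\quad\text{whenever }\mathrm{KL}(\mu\|q_\lambda)\le s,\tag{10}$$

so $H=H_s$. Taking $\mu=\nu_\lambda$ gives

$$H(\lambda)=\max_{0<\alpha\le1}\beta\big(J_\alpha(\lambda)-s/\alpha\big),\quad\text{with the maximum attained at }\alpha(\lambda).\tag{11}$$

**Proof of Proposition 1.** We prove slightly more, for later use. Let $\mathcal S$ be either $\Lambda$ or a slice of $\Lambda$ with $\rho$ fixed. By Lemma 2, $J_\alpha$ has a unique minimizer $\lambda_\alpha$ on $\mathcal S$. It is continuous in $\alpha\in(0,1]$ by compactness and uniqueness. The continuous function $\alpha\mapsto k_{\lambda_\alpha}(\alpha)$ tends to $0$ as $\alpha\to0$ and equals $\min_{\mathcal S}J_1$ at $\alpha=1$.

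If $s<\min_{\mathcal S}J_1$, choose $\alpha<1$ with $k_{\lambda_\alpha}(\alpha)=s$ and set $\lambda^{\mathcal S}=\lambda_\alpha$. Then $\alpha(\lambda^{\mathcal S})=\alpha$. By (11), every other $\lambda\in\mathcal S$ satisfies

$$H(\lambda)\ge\beta(J_\alpha(\lambda)-s/\alpha)>H(\lambda^{\mathcal S}).$$

So $\lambda^{\mathcal S}$ is the unique minimizer of $H$ on $\mathcal S$, and this determines $\alpha$ uniquely. Uniqueness and the intermediate value theorem show that $\alpha$ increases with $s$. Taking $\mathcal S=\Lambda$ proves the proposition. ∎

If $s\ge\min_{\mathcal S}J_1$, let $\lambda^{\mathcal S}$ minimize $J_1$ on $\mathcal S$. Then $\alpha(\lambda^{\mathcal S})=1$ and $H(\lambda^{\mathcal S})=0$. In both cases, $\lambda^{\mathcal S}$ minimizes $H$ on $\mathcal S$ and $B_m(\lambda^{\mathcal S})=0$. We write $\lambda^{\mathcal S}=(m^\circ(\rho),\rho)$ for a slice, and $\lambda^\Lambda=\lambda^*_{\alpha_s}=(m^*,\rho^*)$.

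**Lemma 3** (Drift). *For $\lambda\in\Lambda$,*

$$\langle m^\circ(\rho)-m,B_m(\lambda)\rangle\ge\tfrac12|m-m^\circ(\rho)|^2,\tag{12}$$

$$\langle\rho^*-\rho,B_\rho(m^\circ(\rho),\rho)\rangle\ge c|\rho-\rho^*|^2.\tag{13}$$

*In particular, $m^\circ(\rho^*)=m^*$.*

*Proof.* We claim that $J_{\alpha(\lambda)}(\lambda^{\mathcal S})\le J_{\alpha(\lambda)}(\lambda)$ for all $\lambda\in\mathcal S$. If $\alpha(\lambda)<1$, this follows from $H(\lambda^{\mathcal S})\le H(\lambda)$ and (11). If $\alpha(\lambda)=1$, then $J_1(\lambda)\le s$, so $\lambda^{\mathcal S}$ minimizes $J_1$.

For a slice, the claim and Lemma 2(1) give (12). For $\mathcal S=\Lambda$, $\lambda=(m^\circ(\rho),\rho)$, and $\alpha=\alpha(\lambda)$, the claim gives $\bar J_\alpha(\rho^*)\le J_\alpha(\lambda)=\bar J_\alpha(\rho)$. Lemma 2(2) then gives (13). The last statement is (12) at $(m^*,\rho^*)$. ∎

A change in a single variance can have a large effect if the mean is badly wrong in that coordinate. We therefore measure parameter changes by

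$$\mathsf e=\mathsf e(\lambda,\lambda')=\frac{|\Delta m|}{\sqrt d}+\frac1d\sum_i|\Delta\rho_i|\big(1+\mathbb E_{x\sim\nu_\lambda}(x_i-m_i)^2\big)\le C.$$

**Lemma 4** (Continuity). *Let $s\le Kd$ and $\lambda,\lambda'\in\Lambda$.*

1. *$|b(\lambda')-b(\lambda)|+|P(\lambda')-P(\lambda)|\le C\sqrt d\,\mathsf e^{1/4}$. If $\rho=\rho'$, then also $\|B_\rho(\lambda')-B_\rho(\lambda)\|_1\le Cd\,\mathsf e^{1/4}$.*
2. *$|m^\circ(\rho')-m^\circ(\rho)|\le C\sqrt d\,(|\Delta\rho|^2/d)^{1/8}$.*
3. *If $x\ge0$ and $\Delta\rho_i\ge-x$ for all $i$, then*

$$H(\lambda')-H(\lambda)\le\langle P(\lambda),\Delta m\rangle+C\big(|\Delta m|^2+\|\Delta\rho\|_1+xd\big).$$

*Proof.* (1) Let $\mathsf T$ be the increasing coordinatewise affine map that sends $q_\lambda$ to $q_{\lambda'}$, and let $\mu$ be the image of $\nu_\lambda$. Then

$$\mathrm{KL}(\mu\|q_{\lambda'})\le s,\qquad\mathbb E_{\nu_\lambda}|\mathsf Tz-z|^2\le Cd\,\mathsf e,\qquad|\log\det\nabla\mathsf T|\le d\,\mathsf e .$$

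Hence

$$\mathrm{KL}(\mu\|\pi)=H(\lambda)+\mathbb E_{\nu_\lambda}[V(\mathsf Tz)-V(z)]-\log\det\nabla\mathsf T\le H(\lambda)+Cd\sqrt{\mathsf e}.\tag{14}$$

Next, fix $\alpha=\alpha(\lambda)$ and put $v_i=e^{\rho_i}$. The function $(z_i-m_i)^2/v_i$ is jointly convex in $(z,m,v)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $-\psi_\lambda(\alpha)-\frac\beta2\sum_i\rho_i$ is convex in $(m,v)$. Its partial derivatives at $\lambda$ are $-\beta b(\lambda)$ and $-\beta\,\mathbb E_{\nu_\lambda}(z_i-m_i)^2/(2v_i^2)$. Thus $-\psi_{\lambda'}(\alpha)\ge-\psi_\lambda(\alpha)-Cd\,\mathsf e$, and (11) gives $H(\lambda')\ge H(\lambda)-Cd\,\mathsf e/a$.

Now apply (10) at $\lambda'$. Since $\alpha(\lambda')\le Ca$, we get $\mathrm{KL}(\mu\|\nu_{\lambda'})\le Cd\sqrt{\mathsf e}$. The transport and triangle inequalities give

$$W_2(\nu_\lambda,\nu_{\lambda'})\le C\sqrt d\,\mathsf e^{1/4}.$$

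The bounds on $b$ and $P$ follow, because $\nabla V$ and $S_m^{\lambda'}$ are $\kappa$-Lipschitz and $\mathbb E_{\nu_\lambda}|S_m^{\lambda'}-S_m^\lambda|^2\le Cd\,\mathsf e$. For $B_\rho$, apply (6) to the tame functions $\sum_i\pm(z_i-m_i)\partial_i\ell_\lambda$. Replacing $m$ by $m'$ in such a function changes its expectation by at most $C\sqrt d\,|\Delta m|$.

(2) Take $\lambda=(m^\circ(\rho),\rho)$ and $\lambda'=(m^\circ(\rho),\rho')$. Since $b(\lambda)=0$, (5) gives $\mathsf e\le2\|\Delta\rho\|_1/d$. By (12) at $\lambda'$,

$$|m^\circ(\rho')-m^\circ(\rho)|\le2|B_m(\lambda')|=2|B_m(\lambda')-B_m(\lambda)|.$$

Now use part (1).

(3) First move $m$. For a translation, the identity in (14) and (10) give

$$H(m',\rho)\le H(\lambda)+\langle P(\lambda),\Delta m\rangle+\kappa|\Delta m|^2/2 .$$

Then move $\rho$. Each function in the maximum (11) has $\rho$-gradient $-\beta B_\rho$. By (9), its entries are at most $\kappa/2$ and its $\ell_1$ norm is at most $Cd$. So each of these functions increases by at most $\frac\kappa2\|\Delta\rho\|_1+Cxd$. ∎

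### A.3 Which States the Chains Hold

From now on, $s\le Kd$, $\omega\le1$, and $c_0\le1$. We take $d$ and $\log(1/\gamma_1)/\log d$ large after all other constants have been chosen. This is what determines $C_0$.

**Truncation.** Choose a ball $\mathcal B=\{|z|\le C\sqrt d\}$ with $\nu_{\alpha,\lambda}(\mathcal B^c)\le e^{-(K+3)d}$ for all $\alpha\in[0,1]$ and $\lambda\in\Lambda$. Since $T\le e^{(K+1)d}$, no proposal falls outside $\mathcal B$, except with probability $e^{-d}$. We may therefore draw all proposals, including the initial states, conditioned on $\mathcal B$.

**Time and blocks.** *Time* means accumulated stepsize. Rounding a time to an iteration causes errors of order $\gamma_1d^2$, which are negligible in every estimate below. During time $h$, (1) gives

$$|\Delta m|\le Ch\sqrt d,\qquad\|\Delta\rho\|_1\le C\omega hd,\qquad\Delta\rho_i\ge-\omega h/2.\tag{15}$$

Partition the iterations into *blocks* of duration between $d^{-3}$ and $3d^{-3}$. The parameter of a block is the value of $\lambda$ at its beginning. By (9), (11), and (15), both $H(\lambda)$ and $\log q_\lambda(z)$, for $z\in\mathcal B$, change by $O(1/d)$ over two consecutive blocks.

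A *run* is a sequence of consecutive blocks of total duration at most $d^2$. For a run, we take $s$ to be the value of $\log(1/\gamma_t)$ at one of its iterations. Assumption 3 gives $\log(\gamma_t/\gamma_{t+1})\le\gamma_t/d^2$, so $|\log(1/\gamma_t)-s|\le2$ throughout the run.

**States.** We perform the transitions within an iteration one after another. A *state* is an accepted proposal or an initial state. It is *born* in the block in which it was drawn, and it is *held* until its chain accepts another proposal. Its *age* is measured from the beginning of its birth block.

Let $h_0\le1/4$ be a small constant, to be fixed in Lemma 6. Given a tolerance $\varepsilon$, call a proposal $z$ drawn in a block with parameter $\lambda$ *typical* if $|f(z)-\mathbb E_{\nu_\lambda}f|\le\varepsilon d$ for each of the following functions $f$:

- $\ell_\lambda$, $|S_m^\lambda|^2$, and $f_0(z)=\sum_i\big((z_i-\bar z_i)^2-h_0^{-1/2}\big)_+$, where $\bar z$ is the mean of $\nu_\lambda$;
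- $\langle u,S_m^\lambda\rangle$, where $u$ is $m$, $b(\lambda)$, $P(\lambda)$, or $S_m^\lambda(x)$ for the current state $x$ of any chain;
- $\langle m^\circ(\bar\rho)-m,S_m^\lambda\rangle$ and $\langle\bar\rho-\rho,S_\rho^\lambda\rangle$, where $\bar\rho$ is $\rho^*$ or the log-variance parameter of any block that began in the preceding $d^2$ units of time.

There are at most $Cd^5$ such functions. They are tame uniformly in $h_0$, and they are determined before $z$ is drawn.

**Lemma 5** (Selection). *Fix $\eta\in(0,1)$, a run, and $\varepsilon\in[\eta a,1]$. With probability at least $1-e^{-c\varepsilon^2d}$, the following hold within the run.*

1. *A state $z$ held throughout a block with parameter $\lambda$ satisfies $\ell_\lambda(z)\ge s-H(\lambda)-\varepsilon d$.*
2. *No atypical state born in the run is held throughout the block after its birth.*
3. *In each unit of time, the iterations that use an atypical state born in the run have total duration at most $C/d^2$.*

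*Proof.* Let $\tau$ be a sufficiently small constant multiple of $\eta^2$. Let $A$ be the set of atypical values of a proposal drawn in a block with parameter $\lambda$. Since $\varepsilon^2d\ge\eta^2s$ and $s/\log d$ is large, (6) gives

$$e^{C\tau s}\,\nu_\lambda(A)\le e^{-c\varepsilon^2d}\tag{16}$$

for each constant $C$ occurring below. The right-hand side absorbs polynomial factors in $d$, including those from union bounds over blocks.

Fix a chain and a block with parameter $\lambda$. Consider this block together with its successor in the run, if it has one. The chain makes $n\asymp e^sd^{-3}$ transitions there, with states $X_0,\dots,X_n$. Drop the subscript $\lambda$, and put $\alpha=\alpha(\lambda)$, $k=k_\lambda(\alpha)$, and

$$r=\frac{d\nu_\lambda}{dq}=e^{k+\alpha(\ell-\psi'(\alpha))},\qquad p(v)=q(\mathcal B\cap\{w\ge v\}),\qquad Z(v)=\int_{\mathcal B}\min(\pi,vq).$$

On $\mathcal B$, the proposal densities and weights actually used are within constant factors of $q$ and $w$. From a state $x$, both kernels select the proposal $x'$ of largest weight with probability at least $c\min\{1,w(x')/w(x)\}$. They select any given proposal $x'$ with probability at most $Cw(x')/w(x)$. So, conditionally on the past,

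$$\mathbb P(\text{accept a proposal with }w\ge v)\ge c\,p(v)\min\{1,v/w(x)\},\tag{17}$$

$$\mathbb P(\text{accept a proposal with }w<v)\le C\,\frac{Z(v)-vp(v)}{w(x)}.\tag{18}$$

Here we used $Z(v)-vp(v)=\pi(\mathcal B\cap\{w<v\})$.

*Step 1: a weight that is proposed often.* Let $\alpha_1=(1-\tau)\alpha$. By Chebyshev's inequality, the set $\mathcal B\cap\{|\ell-\psi'(\alpha_1)|\le C\sqrt d\}$ has $\nu_{\alpha_1,\lambda}$-probability at least $1/2$. With the same $C$, put $\log v_1=\psi'(\alpha_1)-C\sqrt d$. Changing measure on this set and using $\alpha\sqrt d\asymp\sqrt s$ gives

$$p(v_1)\ge v_1^{-\alpha_1}e^{\psi(\alpha_1)-C\sqrt s}\ge e^{-k_\lambda(\alpha_1)-C\sqrt s}\ge d^{20}e^{-k}.\tag{19}$$

The last step uses $k-k_\lambda(\alpha_1)\ge c\tau s$, which follows from Lemma 1. That lemma also gives $\log v_1\ge\psi'(\alpha)-C\tau ad$.

*Step 2: claims 1 and 2.* By (17) and (19), a state with $w\le v_1e^{s-k}$ is replaced with probability at least $cd^{20}e^{-s}$ at each transition. It is therefore held throughout the block with probability at most $e^{-cd^{17}}$. Outside this event, a state held throughout the block satisfies

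$$\ell\ge\log v_1+s-k\ge s-H(\lambda)-C\tau ad .$$

This proves claim 1.

A state held throughout the *next* block satisfies the same bound at that block's parameter, and hence at $\lambda$ up to an error $O(1/d)$. Since $\beta(s-k)=0$, it has

$$\log r\ge k+\alpha(s-k)-C\tau s=s-C\tau s .$$

The conditional probability that a given proposal is atypical and has such a value of $r$ is at most $Ce^{-s+C\tau s}\nu_\lambda(A)$. A block contains at most $e^s$ proposals, so (16) proves claim 2.

*Step 3: low weights are rarely held.* Let $\mu$ be the average law of $X_0,\dots,X_{n-1}$, conditionally on the past at the beginning of the block. Put $G(v)=\int\min(1,v/w)\,d\mu$. Both $G$ and $Z$ are concave. For almost every $v$, we have $G'(v)=\int_{w\ge v}w^{-1}d\mu$ and $Z'(v)=p(v)$.

The number of upcrossings of the level $v$ by $w(X_i)$ exceeds the number of downcrossings by at most one. Taking expectations and using (17) and (18),

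$$p(v)\,\mu(w<v)\le C\big(Z(v)-vp(v)\big)G'(v)+C/n .$$

Since $G=\mu(w<v)+vG'$, we obtain $Z'G\le CZG'+C/n$ for a constant $C\ge1$. Let $g_0=C/(np(v_1))$, which is $O(d^{-17})$ by (19). For $v\le v_1$ we then have $Z'(G-g_0)\le CZG'$. So $(G-g_0)Z^{-1/C}$ is nondecreasing on $(0,v_1]$, and

$$\mu(w\le v)\le G(v)\le g_0+\big(Z(v)/Z(v_1)\big)^{1/C}\qquad(v\le v_1).$$

Take $v_0=v_1e^{-C'\tau ad}$ with $C'$ large, and let $\alpha_2=(1-2\tau)\alpha$. Since $\min(\pi,vq)\le\pi^{\alpha_2}(vq)^{1-\alpha_2}$, Taylor's formula gives

$$Z(v_0)\le v_0^{1-\alpha_2}e^{\psi(\alpha_2)}\le v_1^{1-\alpha_1}v_0^{\tau\alpha}\,e^{\psi(\alpha_1)-\tau\alpha\psi'(\alpha_1)+C\tau^2s}\le v_1^{1-\alpha_1}e^{\psi(\alpha_1)-\tau^2s}.$$

By (19), $Z(v_1)\ge v_1p(v_1)\ge v_1^{1-\alpha_1}e^{\psi(\alpha_1)-C\sqrt s}$. Hence $\mu(w\le v_0)\le g_0+e^{-c\tau^2s}\le d^{-9}$.

*Step 4: claim 3.* Consider an accepted proposal $x$ with $w(x)>v_0$. By (17) and (19), the expected number of transitions for which it is held in these two blocks is at most

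$$\min\big\{e^s,\ e^k\max(1,w(x)/v_1)\big\}\le e^{C\tau s}\,r(x).$$

To check this inequality, note that $\log v_0\ge\psi'(\alpha)-C\tau ad$. If $\alpha<1$, then $k=s$ and $r(x)\ge e^{s-C\tau s}$. If $\alpha=1$, then $r=w$ and $v_1\ge v_0\ge e^{k-C\tau s}$.

Integrate this bound over $x\in A$ against the proposal law, and sum over the at most $Cn$ proposals. Together with Step 3 and (16), this shows that atypical states born in the first block occupy an expected fraction at most $Cd^{-9}$ of the two blocks.

For block $j$, let $6d^{-3}Y_j$ be the duration of the iterations in blocks $j$ and $j+1$ that use an atypical state born in block $j$. Then $0\le Y_j\le1$, and the conditional mean of $Y_j$ at the beginning of block $j$ is at most $d^{-3}$. So the conditional mean of $e^{Y_j}$ is at most $1+2d^{-3}$. Apply the exponential Markov inequality separately to even and odd $j$. Over any $2d^3$ consecutive blocks, this gives $\sum_jY_j\le2d$, except with probability $Ce^{-d}$. By claim 2, these variables account for every use of an atypical state born in the run. ∎

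### A.4 How Long a State Is Held

**Lemma 6** (Release). *There are constants $h_0$ and $C_1\ge1$ such that the following holds on the event of Lemma 5, provided that $\varepsilon,\omega\le h_0$. Let $z$ be a state born in the run, in a block with parameter $\lambda$. Suppose that $z$ is held at a moment in the run when its age is $h\le h_0$ and the parameter is $\lambda'$. Suppose also that all states used since $z$ was accepted were born in the run and had age at most $h_0$. Then*

$$h\le C_1\varepsilon,\qquad W:=\sum_i|\Delta\rho_i|(z_i-m_i)^2\le C_1\varepsilon d .$$

*Proof.* No constant $C$ in this proof depends on $h_0$. If $z$ has not been held throughout the block after its birth, then $h\le6d^{-3}$ and $W=O(1/d)$. This suffices, since $\varepsilon\ge d^{-1/2}$. By Lemma 5(2), we may therefore assume that $z$ is typical. Steps 1 and 2 apply to every typical state that is born in the run and has age at most $h_0$.

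*Step 1: a held state cannot have lost much weight.* We claim that

$$\langle S_m^\lambda(z)-P(\lambda),\Delta m\rangle+cW\le C(\varepsilon+h^2+\omega h)\,d.\tag{20}$$

If the state has not been held throughout a block after its birth, the left-hand side is $O(1/d)$. Otherwise, Lemma 5(1) at the latest such block gives $\ell_{\lambda'}(z)\ge s-H(\lambda')-2\varepsilon d$. Typicality gives $\ell_\lambda(z)\le\mathbb E_{\nu_\lambda}\ell_\lambda+\varepsilon d\le s-H(\lambda)+\varepsilon d$. Subtracting, and using Lemma 4(3) and (15),

$$\log q_{\lambda'}(z)-\log q_\lambda(z)\le\langle P(\lambda),\Delta m\rangle+C(\varepsilon+h^2+\omega h)d .$$

To bound the left-hand side from below, move $m$ first. This increases $\log q(z)$ by at least $\langle S_m^\lambda(z),\Delta m\rangle-\kappa|\Delta m|^2/2$. Moving $\rho$ then adds

$$\tfrac12\sum_i\big[(e^{-\rho_i}-e^{-\rho_i'})(z_i-m_i')^2-\Delta\rho_i\big]\ge\tfrac12\sum_i|\Delta\rho_i|(z_i-m'_i)^2-C\omega hd,$$

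because no $\rho_i$ has decreased by more than $\omega h/2$. The last sum is at least $W/2-C|\Delta m|^2$. This proves (20). In particular,

$$W\le C(\varepsilon+h)d.\tag{21}$$

*Step 2: states held at the same time do not oppose each other.* By (5),

$$\mathbb E_{x\sim\nu_\lambda}(x_i-m_i)^2\le1+2(z_i-m_i)^2+2(z_i-\bar z_i)^2 .$$

The coordinates of $\nu_\lambda$ have bounded fourth central moments, so $\mathbb E_{\nu_\lambda}f_0\le C\sqrt{h_0}\,d$. Typicality then gives

$$\sum_i|\Delta\rho_i|(z_i-\bar z_i)^2\le h_0^{-1/2}\|\Delta\rho\|_1+Cf_0(z)\le C\sqrt{h_0}\,d .$$

With (21), this shows that $\mathsf e(\lambda,\lambda')\le C\sqrt{h_0}$. We also have $|S_m^{\lambda'}(z)-S_m^\lambda(z)|^2\le C(W+|\Delta m|^2)$.

Put $\xi=h_0^{1/8}$. By these bounds and Lemma 4(1), each of the vectors $m$, $b$, $P$, and $S_m(z)$ has stayed within $C\xi\sqrt d$ of its value at the birth of $z$. All four have norm at most $C\sqrt d$. At birth, $\mathbb E_{\nu_\lambda}|S_m|^2\ge d/\kappa$ by (5), and $\langle P,b\rangle\le0$ by (8). Typicality and Lemma 2(1) therefore give the following bounds at the current parameter:

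$$\begin{gathered}|S_m(z)|^2\ge(\kappa^{-1}-C\xi)d,\qquad\langle b,S_m(z)\rangle\ge-C\xi d,\qquad\langle P,S_m(z)\rangle\le C\xi d,\\ \langle m,S_m(z)\rangle\le C\xi d\quad\text{if }|m|\ge R\sqrt d-1.\end{gathered}\tag{22}$$

Now let two such states $x$ and $x'$ be held at the same time, with $x'$ accepted later. Then $x$ was a current state when $x'$ was drawn. At the birth parameter of $x'$, typicality and (22) give

$$\langle S_m(x),S_m(x')\rangle\ge\langle S_m(x),b\rangle-\varepsilon d\ge-C\xi d.\tag{23}$$

The lower bound $-C\xi d$ persists while both states are held, since each score changes by at most $C\xi\sqrt d$.

*Step 3: a state lowers its own weight.* Let $u=S_m^\lambda(z)-P(\lambda)$. Consider an iteration throughout which $z$ is held and which uses only typical states. The score of $z$ has weight at least $1/N$ in $g_t$. By (22) and (23),

$$\langle u,g_{t,m}\rangle\ge\big((\kappa N)^{-1}-C\xi\big)d .$$

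The projection of the mean acts only if $|m_{t-1}|\ge R\sqrt d-1$. In that case, by (22), it moves the point by at most

$$|m_{t-1}+\gamma_tg_{t,m}|-|m_{t-1}|\le C\xi\gamma_t\sqrt d .$$

By Lemma 5(3), all other iterations since the beginning of the birth block have total duration at most $C/d^2$. For small $h_0$, we conclude that

$$\langle u,\Delta m\rangle\ge\frac{hd}{2\kappa N}-\frac Cd .$$

Compare this with (20). Since $h,\omega\le h_0$, the terms $h^2$ and $\omega h$ can be absorbed, and $h\le C\varepsilon$. Then (21) bounds $W$. ∎

### A.5 Proof of Theorem 1

*Step 1: no state becomes old.* Let $\varepsilon_0=h_0/(2C_1)$. For each integer $i$ between $0$ and the total time, apply Lemma 5 to the run of blocks that meet $[i-1,i+1]$, with $\varepsilon=\varepsilon_0$ and $\eta=\varepsilon_0/\sqrt K$. There are at most $e^{c_0d}+1$ such runs. If $c_0$ is small enough, all these events hold with probability at least $1-e^{-cd}$. This choice of $c_0$ does not depend on $\delta$.

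As long as all ages have been at most $h_0$, Lemma 6 shows that they are at most $h_0/2$. By induction over iterations, no age ever exceeds $h_0$.

*Step 2: the drift in the final run.* Now consider the run of blocks contained in the last $d^2$ units of time. Take $s=\log(1/\gamma_T)$ and $\varepsilon=\eta a$, where $\eta$ is small in terms of $\delta$. The event of Lemma 5 fails with probability at most $e^{-c\eta^2s}\le1/(2d)$. The rest of the proof is deterministic.

After the first unit of time in this run, Lemma 6 applies to every state. So all ages are at most $h:=C_1\eta a$, and $W\le C_1\eta ad$.

Let $z$ be a typical state born with parameter $\lambda=(m,\rho)$ and used at time $t$, when the parameter is $\lambda(t)$. Let $\bar\rho$ be one of the vectors in the definition of its typicality. Put $\bar m=m^\circ(\bar\rho)$ and $u(t)=\bar m-m(t)$. Then

$$\big|\langle\bar\rho-\rho(t),S_\rho^{\lambda(t)}(z)\rangle-\alpha(\lambda)\langle\bar\rho-\rho,B_\rho(\lambda)\rangle\big|\le C\eta ad,\tag{24}$$

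$$\big|\langle u(t),S_m^{\lambda(t)}(z)\rangle-\alpha(\lambda)\langle\bar m-m,B_m(\lambda)\rangle\big|\le C\eta ad+C\sum_iu_i(t)^2|\rho_i(t)-\rho_i|.\tag{25}$$

Indeed, with $\lambda$ in place of $\lambda(t)$, both bounds follow from typicality and (8). Changing the parameter costs at most $C(W+\|\Delta\rho\|_1+\sqrt d\,|\Delta m|)$ in (24). In (25), it costs at most

$$C\sqrt d\,|\Delta m|+C\sum_i|\Delta\rho_i|\,|u_i(t)|\,|z_i-m_i|,$$

and we use $2xy\le x^2+y^2$ in the sum.

The last term of (25) is small on average. By the one-sided bound in (15), $|\rho_i(t)-\rho_i|\le\rho_i(t)-\rho_i(t-h)+Ch$. Let $\Phi(t)=\sum_iu_i(t)^2\rho_i(t)$, so that $|\Phi|\le Cd$. Since $\sum_i|u_i(t)^2-u_i(t-h)^2|\le Chd$,

$$\sum_iu_i(t)^2|\rho_i(t)-\rho_i|\le\Phi(t)-\Phi(t-h)+Chd.\tag{26}$$

The right-hand side does not depend on $z$. Its integral over $[t_1,t_2]$ telescopes and is at most $C\eta ad(1+t_2-t_1)$.

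We finish with a two-time-scale argument (cf. Borkar, 1997), based on an elementary fact. Suppose that $0\le y\le Cd$, $0<\theta\le C$, and for all $t_1<t_2$ in some interval,

$$y(t_2)-y(t_1)\le-\theta\int_{t_1}^{t_2}y+\theta M(1+t_2-t_1).\tag{27}$$

Then $y\le CM$ once a time $1+Cd/(\theta M)$ has elapsed. To see this, note that while $y\ge2M$, we have $y(t_2)\le y(t_1)+\theta M-\theta M(t_2-t_1)$. So $y$ falls below $2M$ within the stated time, and afterwards it can exceed $2M$ by at most $CM$.

*Step 3: the mean tracks $m^\circ(\rho)$.* Let $\bar t$ be the beginning of a block after the first unit of time in the run. Take $\bar\rho=\rho(\bar t)$ and $L=C_2/\eta$, with $C_2$ a large constant. Consider times up to $\bar t+2L/a$. From time $\bar t+h$ on, every state in use was born at or after $\bar t$, so (24) and (25) apply with this $\bar\rho$.

Projections are nonexpansive. By (24) and (9), $|\rho(t)-\bar\rho|^2$ grows at rate at most $C\omega ad$ in the iterations after $\bar t+h$ that use only typical states. In all other iterations, it grows at rate at most $C\omega d$. Lemma 5(3) gives $|\rho(t)-\bar\rho|^2\le C\omega Ld$. If $\omega_0$ is small in terms of $\eta$, Lemma 4(2) then gives

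$$|m^\circ(\rho(t))-\bar m|\le\eta\sqrt d .$$

Let $y(t)=|m(t)-\bar m|^2$. By (12), (15), and $\alpha(\lambda)\asymp a$,

$$\alpha(\lambda)\langle\bar m-m,B_m(\lambda)\rangle\ge ca\,y(t)-C\eta ad .$$

An iteration with stepsize $\gamma$ and gradient $g$ changes $y$ by at most $-2\gamma\langle u(t),g_m\rangle+C\gamma^2d$. Sum this over iterations, using (25), (26), and Lemma 5(3). We obtain (27) with $\theta=ca$ and $M=C\eta d$. Hence $y\le C\eta d$ between the times $\bar t+L/a$ and $\bar t+2L/a$.

The block $\bar t$ was arbitrary and $L/a\le L\sqrt d$. So, throughout the last $2d^2/3$ units of time,

$$|m(t)-m^\circ(\rho(t))|^2\le C\eta d.\tag{28}$$

*Step 4: the variances converge.* Take $\bar\rho=\rho^*$ and $y(t)=|\rho(t)-\rho^*|^2$, and consider the last $d^2/2$ units of time. By (28), Lemma 4(1), (13), and (15),

$$\alpha(\lambda)\langle\rho^*-\rho,B_\rho(\lambda)\rangle\ge ca\,y(t)-C\eta^{1/8}ad .$$

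Summing the updates as before, now with (24), gives (27) with $\theta=c\omega a$ and $M=C\eta^{1/8}d$. Since $\omega a\ge d^{-3/2}$, the required time is less than $d^2/2$. Thus $|\rho_T-\rho^*|^2\le C\eta^{1/8}d$.

Finally, (28), Lemma 4(2), and $m^\circ(\rho^*)=m^*$ give

$$|\lambda_T-\lambda^*_{\alpha_s}|^2\le C\eta^{1/32}d .$$

Choose $\eta$ so that the right-hand side is at most $\delta d$. The total failure probability is at most $e^{-d}+e^{-cd}+1/(2d)\le1/d$. ∎

### A.6 Proofs of the Corollaries

**Proof of Corollary 1.** With $\sigma_i=e^{\rho_i/2}$ and $Y\sim\mathcal N(0,I)$,

$$\mathrm{KL}(q_\lambda\|\pi)=\mathbb E\,V(m+\operatorname{diag}(\sigma)Y)-\sum_i\log\sigma_i+\text{const}.$$

This function is $1$-strongly convex in $(m,\sigma)$. Its minimizer satisfies $e^{-\rho_i}=\mathbb E_q\partial_i^2V$ and $\mathbb E_q\nabla V=0$, so it lies in $\Lambda$, as in Lemma 2(1).

Let $\lambda=\lambda^*_{\alpha_s}$. Since $W_2^2(\nu_\lambda,q_\lambda)\le2s$, (6) gives

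$$\mathrm{KL}(q_\lambda\|\pi)=-\mathbb E_{q_\lambda}\ell_\lambda\le-\mathbb E_{\nu_\lambda}\ell_\lambda+C\sqrt{sd}\le H(\lambda)+C\sqrt{sd}.$$

Moreover, $H(\lambda)\le H(\lambda_0^*)\le\mathrm{KL}(q_{\lambda_0^*}\|\pi)$. Strong convexity yields $|\lambda-\lambda_0^*|^2\le C\sqrt{sd}$. Now apply Theorem 1. ∎

**Proof of Corollary 2.** For large $d$, the schedule satisfies Assumption 3, and $\log(T/d^2)\le s\le\log T$. If $T\ge d^2e^{\mathrm{KL}^*}$, then $\alpha_s=1$, which proves part 1.

For part 2, we may assume that $s<\mathrm{KL}^*$. Let $\pi$ have covariance $\Sigma$, and put $\alpha=\alpha_s$ and $\lambda=\lambda^*_\alpha$. Since $b=P=0$, the distributions $\pi$ and $q_\lambda$ have the same mean. Let $x_j\in[1/\kappa,\kappa]$ be the eigenvalues of $D^{-1/2}\Sigma^{-1}D^{-1/2}$. Stationarity in $\rho$ gives $\sum_j(\alpha x_j+\beta)^{-1}=d$, or equivalently $\sum_j(1-x_j)/(\alpha x_j+\beta)=0$. Therefore

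$$\sum_i\big(e^{-\rho_i}\Sigma_{ii}-1\big)=\sum_j\frac{1-x_j}{x_j}=\beta\sum_j\frac{(1-x_j)^2}{x_j(\alpha x_j+\beta)} .$$

On the other hand, $\psi_\lambda''(t)=\frac12\sum_j(1-x_j)^2/(tx_j+1-t)^2$, so

$$\mathrm{KL}^*-s\le k_\lambda(1)-k_\lambda(\alpha)=\int_\alpha^1t\,\psi_\lambda''(t)\,dt\le C\beta\sum_j(1-x_j)^2 .$$

The log-variances of $\lambda_1^*$ are $\log\Sigma_{ii}$. Combining the two displays gives

$$\mathrm{KL}^*-s\le C\sum_i|\log\Sigma_{ii}-\rho_i|\le C\sqrt d\,|\lambda-\lambda_1^*| .$$

Theorem 1 completes the proof. ∎

**Derivation of (4).** By uniqueness and symmetry, all fitted variances are equal. Let $x$ be their common value multiplied by a diagonal entry of $\Sigma^{-1}$. The eigenvalues in the preceding proof are then $x(1\pm\varrho)$. For $s<\mathrm{KL}^*$, put $u=\alpha x+\beta$. Stationarity gives $u^2-\alpha^2x^2\varrho^2=u$, and (3) becomes $s=\frac d4\log u$. Since $u-1=\alpha(x-1)$,

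$$1-1/x=\varrho\sqrt{1-1/u}=\varrho\sqrt{1-\gamma^{4/d}} .$$

The variance ratio is $x(1-\varrho^2)$. For $s\ge\mathrm{KL}^*=-\frac d4\log(1-\varrho^2)$, it equals $1$. ∎
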